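# The Secrecy Capacity Region of the Gaussian Z Interference Channel With Unidirectional Transmitter Cooperation to Within a Vanishing Gap in Four High-SNR Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** New outer and inner bounds are derived for the real 2-user Gaussian Z interference channel (Z-IC) with a rate-limited link from the interfering transmitter to the other transmitter, under weak secrecy. The bounds determine the entire secrecy capacity region to within a gap that tends to zero, uniformly in the link rate $C$, in four high-SNR regimes. In these regimes, $\mathrm{INR}/\mathrm{SNR}_1$ tends to zero or infinity, $\mathrm{INR}/\mathrm{SNR}_2$ tends to zero or is at least one, and the number of signal levels shared by the users diverges. For the symmetric channel with $\mathrm{INR}=\mathrm{SNR}^{\alpha}$, this covers every $\alpha\in(0,1)\cup(1,2)$. When $0<\alpha<1$ and $C\le\frac12\log(2\,\mathrm{INR})$, the sum-rate bound of Mohapatra, Murthy and Lee is asymptotically loose by exactly one bit. The converse applies the entropy power inequality at many noise levels and uses an entropy inequality for conditionally independent vectors.

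## I. Introduction

A confidential signal that reaches an unintended receiver causes two problems: it disturbs that receiver, and it may be read there. In the Z-IC, the transmitter of the disturbed user can help with both. It can jam the confidential signal, and it can cancel whatever part of that signal it learns over a cooperative link. Deterministic models describe this tradeoff up to lower-order terms. This paper finds the constant term along the whole boundary of the Gaussian secrecy capacity region, in four high-SNR regimes.

### A. Prior works

Mohapatra, Murthy and Lee [1] derived outer bounds for the symmetric Z-IC with unidirectional cooperation. Their deterministic bounds are tight, and their Gaussian bounds [1, Theorems 5 and 6] are the starting point of this work. In [2], they characterized the Gaussian secrecy sum capacity to within 2 bits under weak/moderate interference. The cooperative Z-IC without secrecy was characterized to within a constant gap in [3].

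Without cooperation, Li, Yates and Trappe [4] gave an outer bound for weak interference that is tight for the deterministic model. The Gaussian channel was studied further in [5]. He and Yener [6] used nested lattices to obtain constant-gap secrecy sum rates for certain many-to-one channels. Chan and Jafar [7] gave the secure generalized degrees of freedom region of the asymmetric Z-IC. These approximations leave the constant term undetermined.

Several known ideas are used below. The converse relies on the Fisher information method of Stam and Blachman [8]. Examining entropy growth scale by scale is familiar from Hochman's work [9], and other entropy power inequalities for dependent vectors appear in [10]. The schemes use modulo-lattice precoding [11], aligned jamming [6], [7], and dithered Gaussian shaping [12]. They also use a shared random index to correlate two signals, as in the work of Wyner and Cuff [13].

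### B. Contributions

1. Explicit finite-SNR outer bounds are derived for the asymmetric channel (Theorems 1–3). For the symmetric channel with $\mathrm{INR}\ge\mathrm{SNR}$, the sum-rate bound is strictly smaller than that of [1, Theorem 6].
2. Lattice schemes (Theorem 4) meet these bounds to within a vanishing gap, for all link rates, in the four regimes of Section II (Theorem 5).
3. The asymptotic loss in sum rate relative to the deterministic prediction is identified in each regime. Away from the corners, it is one bit in one regime and zero in another. In the remaining two, it varies linearly along the boundary. The rounding of the corners is also found in closed form.

*Notation:* Logarithms are to base 2, $g(t)\triangleq\frac12\log t$, and $(t)^+\triangleq\max\{t,0\}$. The symbol $Z_t$ denotes white Gaussian noise of variance $t$ per coordinate, independent at each occurrence unless stated otherwise.

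*Organization:* The model is given in Section II and the outer bounds in Section III. Section IV contains the inner bounds and the main theorem. Sections V and VI give examples and conclusions. All proofs are in the Appendix.

## II. System Model

After scaling, the outputs over a block of length $n$ are
$$Y_1=X+S+Z_1,\qquad Y_2=S+Z_N. \tag{1}$$
Transmitter 1 sends $X$ and transmitter 2 sends $S$, with $\mathbb E\|X\|^2\le nP$ and $\mathbb E\|S\|^2\le nQ$. The parameters $P=\mathrm{SNR}_1$, $Q=\mathrm{INR}$ and $N=\mathrm{INR}/\mathrm{SNR}_2$ are positive. The model of [1] is the symmetric case $\mathrm{SNR}_1=\mathrm{SNR}_2$.

The messages $W_1,W_2$ are independent and uniform. Transmitter 2 maps $W_2$ and private randomness to $(S,V)$, where the cooperative signal $V$ takes at most $2^{nC}$ values. Transmitter 1 maps $(W_1,V)$ and private randomness to $X$. Thus $W_1$ is independent of $(W_2,S,V)$, and
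$$(W_1,X)\to V\to(W_2,S). \tag{2}$$
Receiver $i$ must decode $W_i$ with vanishing error probability, and $\frac1nI(W_2;Y_1)\to0$ is required. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable rate pairs. Requiring causal use of the link, as in [1], gives the same region: repeat a code over many blocks and send each $V$ one block ahead.

Define $\bar N\triangleq\max\{1,N\}$ and
$$m_0\triangleq g(\bar N/N),\quad m_1\triangleq g(P),\quad m_2\triangleq g\big(\min\{P,Q\}/N\big),\quad L\triangleq m_2-m_0 .$$
The quantity $L$ counts the signal levels shared by the users. The four regimes consist of sequences of channels with $L\to\infty$, classified as follows.

| | $Q/P\to0$ | $Q/P\to\infty$ |
|---|---|---|
| $N\to0$ | (a) | (b) |
| $N\ge1$ | (c) | (d) |

## III. Outer Bounds for the Gaussian Z-IC

Every pair in $\mathcal C$ satisfies the elementary bounds (see Appendix A)
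$$R_1\le g(1+P),\qquad R_2\le g\big(1+\min\{Q,1+P\}/N\big). \tag{3}$$
The theorems below limit the two rates jointly.

### A. Weak/moderate interference regime $(N<1)$

Given $(V,W_1)$, the two transmitted signals are independent, so adding them increases entropy. Both users pay for this increase: user 1 through interference and user 2 through leakage. Modulo-2 addition need not increase entropy, so the deterministic model does not show this effect.

**Theorem 1.** Let $N<1$, $\frac12\le\lambda<1$, $\mu=1-\lambda$ and $\eta=\lambda g(1/\lambda)+\mu g(1/\mu)$. Every pair in $\mathcal C$ satisfies
$$\lambda R_1+\mu R_2\le\lambda g\Big(\frac{1+P+Q}{1-N}\Big)+\mu(C+m_0)-\eta \tag{4}$$
and, for every $T>1$,
$$\lambda R_1+\mu R_2\le\lambda g\Big(\frac{1+P+T}{1-N}\Big)+\mu(C+m_0)-\eta+\frac{\eta\,[g(1+P+T)-R_1]+1}{g(T)}. \tag{5}$$

*Proof:* See Appendix B.

*Remark:* For $\lambda=\frac12$, (4) reads $R_1+R_2\le C+g\big(\frac{1+P+Q}{4N(1-N)}\big)$. Bound (5) is intended for $Q\gg P$.

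### B. High interference regime $(N\ge1)$

Here, lattice alignment can suppress the entropy increase at a given noise level. If $R_2$ is well above $C$, however, the increase cannot be suppressed at every level.

**Theorem 2.** Let $N\ge1$. Every pair in $\mathcal C$ satisfies
$$R_1+R_2\le g(1+P)+C. \tag{6}$$
If $Q>N$, it also satisfies
$$R_1+R_2\le g(1+P+Q)+C-\frac{(2(R_2-C)-1)^+}{\lceil\log(Q/N)\rceil}. \tag{7}$$

*Proof:* See Appendix C.

*Remark:* In the symmetric case, the sum-rate expression in [1, Theorem 6] already exceeds the right side of (6) at zero correlation. Hence (6) is strictly tighter.

### C. Bounds near the largest rate of user 2

When $R_2$ is close to its maximum, the correlation that the link can create between $X$ and $S$ matters. For $c\ge0$, $0\le\rho<1$ and $x>0$, put
$$\rho_c\triangleq\frac{4^c-1}{4^c+1},\qquad y\triangleq1+x^2-2\rho x,\qquad b\triangleq g\Big(\frac{x^2(1-\rho^2)}{y}\Big). \tag{8}$$
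Also let $p\triangleq g\big(1+(\sqrt P+\sqrt Q)^2\big)$.

**Theorem 3.** Let $\rho=\rho_C$, $x\ge1$, $\rho x<1$, $\lambda=(1-\rho x)/y$ and $\mu=1-\lambda$. Let $(R_1,R_2)\in\mathcal C$. If $N<1$, then
$$\lambda R_1+\mu R_2\le\lambda\big[p-g((Q+N)y)\big]+\mu\Big[b+g\Big(\frac{Q+N}{N(1-N)}\Big)\Big]. \tag{9}$$
If $1\le N<Q$, then for every integer $K\ge1$, with $\gamma=(N/Q)^{1/K}$,
$$\lambda R_1+\mu R_2\le\lambda\Big[p-g\Big(\frac{(1+\gamma)Qy}{N}\Big)+\frac{g(2Q/N)+C-R_2}{K}\Big]+\mu\Big[b+g\Big(\frac{(1+\gamma)Q}{(1-\gamma)N}\Big)\Big]. \tag{10}$$

*Proof:* See Appendix D.

*Remark:* A Gaussian pair with correlation $\rho_C$ has Wyner common information $C$ [14].

## IV. Inner Bounds and Their Relation to the Outer Bounds

### A. Achievable rates

The first two schemes precode against the interference, and the third jams it. Let $\delta(t)\triangleq g(1+\min\{t/P,P/t\})$.

**Theorem 4.** The following pairs belong to $\mathcal C$, with negative rates replaced by zero.

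(i) If $N<P$:
$$R_1=m_1,\qquad R_2=\min\{C,m_2\}-\delta(Q).$$

(ii) If $0<q<Q$ and $q+N<P$:
$$R_1=g\Big(\frac P{1+q}\Big),\qquad R_2=\min\Big\{C+g\Big(\frac q{N(1+q)}\Big)-\delta(Q-q),\ m_2-\delta(Q)+g\Big(1-\frac qQ\Big)\Big\}.$$

(iii) If $0\le\rho\le\rho_C$, $x>0$, $x^2Q\le P$ and $x^2(1-\rho)Q>N$:
$$R_1=g\Big(1+\frac{P-x^2Q}{1+Qy}\Big)+g(\bar N),\qquad R_2=g\Big(\frac QN\Big)+b-g\Big(1+\frac N{(1-\rho)Q}\Big).$$

*Proof:* See Appendix E.

### B. The secrecy capacity region at high SNR

With $r=4^{R_2-C-m_0}$ and $z=4^{R_2-m_2}\le1$, define the nonnegative corner terms
$$\pi_1=-g\big(1-[(1-2r)^+]^2\big),\qquad \pi_2=-\log\Big(1-\big[(2^{-C}\sqrt z-\sqrt{1-z})^+\big]^2\Big).$$
Let $\mathcal R\subset\mathbb R^2$ be the set defined by
$$R_1\le m_1,\qquad R_2\le m_2,\qquad R_1+R_2\le m_1+m_0+C-\theta-\Pi, \tag{11}$$
where $\theta$ and $\Pi$ are as follows.

| Regime | (a) | (b) | (c) | (d) |
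|---|---|---|---|---|
| $\theta$ | $1$ | $R_1/m_1$ | $(R_2-C)^+/m_2$ | $0$ |
| $\Pi$ | $\pi_1+\pi_2$ | $\pi_1$ | $\pi_2$ | $0$ |

**Theorem 5.** Consider a sequence of channels in one of the regimes (a)–(d), with an arbitrary sequence of link rates $C\ge0$. There is a sequence $\epsilon\to0$ such that, whenever $(R_1,R_2)$ belongs to one of $\mathcal C$ and $\mathcal R$, the pair $(R_1-\epsilon,R_2-\epsilon)$ is dominated coordinatewise by a pair in the other.

**Corollary 1.** Consider the symmetric channel with $\mathrm{INR}=\mathrm{SNR}^\alpha$, $\alpha$ fixed and $\mathrm{SNR}\to\infty$. The following hold uniformly in $C$.

- If $0<\alpha<1$, the region is given to within $o(1)$ by (11) in regime (a). The secrecy sum capacity is, to within $o(1)$,
$$\begin{cases}\log\mathrm{SNR}-g(\mathrm{INR})+C-1,& C\le g(2\,\mathrm{INR}),\\ \log\mathrm{SNR}+g(1-4^{-C}\,\mathrm{INR}),& C>g(2\,\mathrm{INR}).\end{cases}$$
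- If $1<\alpha<2$, the region is given to within $o(1)$ by $R_1\le g(\mathrm{SNR})$, $R_2\le g(\mathrm{SNR}^2/\mathrm{INR})$ and $R_1+R_2\le g(\mathrm{SNR})+C$.

*Proofs:* See Appendix F.

*Remarks:*

- The sum-rate bound in [1, Theorem 5] is $\log(1+\mathrm{SNR})-g(1+\mathrm{INR})+C$. For $0<\alpha<1$ and $C\le g(2\,\mathrm{INR})$, it exceeds the sum capacity by $1+o(1)$ bits.
- For $0<\alpha<1$ and $C=0$, the sum capacity without secrecy is $\log\mathrm{SNR}-g(\mathrm{INR})+o(1)$ [15]. Secrecy therefore costs exactly one bit in the limit, although it is free in the deterministic model [1].

## V. Numerical Results and Discussion

The outer bounds also give improvements at the moderate powers used in [1]. Take $\mathrm{SNR}=100$ and $\mathrm{INR}=25$. The sum-rate bound of [1, Theorem 5] is $4.31+C$, while (4) gives $3.70+C$. At $C=0$, the Gaussian scheme of [2], with no jamming and received interference power $1/2$, achieves $3.54$. The gap thus falls from $0.77$ to $0.16$ bit.

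For $\mathrm{SNR}=100$ and $\mathrm{INR}=225$, the sum-rate bound of [1, Theorem 6] is at least $3.79+C$, while (6) gives $3.33+C$.

## VI. Conclusions

The weak-secrecy capacity region of the cooperative Gaussian Z-IC was determined to within a vanishing gap in regimes (a)–(d), for all link rates. The characterization does not cover comparable $P$ and $Q$, a fixed $N\in(0,1)$, or bounded $L$. In particular, the symmetric cases $\alpha\in\{0,1,2\}$ are not settled here. For $\alpha>2$, (3) already forces $R_2\to0$.

## Appendix

### A. Bounds common to all the converse proofs

In Appendices A–D, entropies and mutual informations are divided by $n$. Differential entropies are also shifted by $-g(2\pi e)$ per $n$-vector, so that $h(Z_t)=g(t)$. Terms that vanish as $n\to\infty$ are omitted. Put $Y(t)=X+S+Z_t$ and
$$f_S(t)=h(S+Z_t|V),\qquad f_X(t)=h(X+Z_t|V,W_1),$$
$$f_\Sigma(t)=h(Y(t)|V,W_1),\qquad f_Y(t)=h(Y(t)|W_1).$$
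These functions have three properties.

**(P1)** Each $f$ is nondecreasing. The difference $f(t)-g(t)$ is a mutual information across a Gaussian channel, so it is nonnegative, nonincreasing, and tends to zero. Also $f_S(t)\le g(Q+t)$.

**(P2)** The differences $f_\Sigma-f_S$, $f_\Sigma-f_X$ and $f_Y-f_\Sigma$ are nonnegative and nonincreasing. Indeed, by (2) they equal $I(X;Y(t)|V,W_1)$, $I(S;Y(t)|V,W_1)$ and $I(V;Y(t)|W_1)$.

**(P3)** For positive $t_1,t_2,\lambda,\mu$ with $\lambda+\mu=1$, the function
$$w\mapsto f_\Sigma(t_1+t_2+w)-\mu f_S(t_1+\mu w)-\lambda f_X(t_2+\lambda w)$$
is nonincreasing on $[0,\infty)$, with limit $\lambda g(1/\lambda)+\mu g(1/\mu)$.

To see (P3), let $\mathcal J$ denote Fisher information per coordinate. De Bruijn's identity states that $\frac{d}{dt}h(A+Z_t)=\frac{\log e}2\mathcal J(A+Z_t)$. Stam's inequality gives $\mathcal J(A+B)\le\mu^2\mathcal J(A)+\lambda^2\mathcal J(B)$ for independent $A,B$ [8]. Apply both for each value of $(V,W_1)$. The limit follows from (P1).

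**Lemma 1.** For every reliable and secure sequence of codes,
$$R_1\le g(1+P+Q)-f_\Sigma(1),\qquad R_1\le p-f_Y(1), \tag{12}$$
$$R_1\le g(P+\tau)-f_X(\tau)+f_\Sigma(\tau)-f_\Sigma(1)\qquad(\tau\ge1), \tag{13}$$
$$R_2\le C-g(N)+f_S(N)+f_X(t)-f_Y(t)\qquad(t\ge\bar N). \tag{14}$$
If $t_1\ge N$, $t_2>0$ and $t=t_1+t_2\ge1$, then also
$$R_2\le h(S+Z_{t_1},X+Z_{t_2}|W_1)-f_Y(t)-g(N)+g(t/t_2). \tag{15}$$

*Proof.* Fano's inequality gives
$$R_1\le I(W_1;Y_1)\le I(W_1;Y_1|V)=h(Y_1|V)-f_\Sigma(1).$$
The power constraints give $h(Y_1)\le p$, and together with (2) they give $h(Y_1|V)\le g(1+P+Q)$. This proves (12). For (13), use (2) to obtain
$$h(Y_1|V)\le f_\Sigma(\tau)+I(W_1;Y(\tau)|V)\le f_\Sigma(\tau)+I(W_1;X+Z_\tau|V),$$
and bound the last term by $g(P+\tau)-f_X(\tau)$.

Secrecy and decodability of $W_1$ imply that $I(W_2;Y(t)|W_1)$ vanishes for $t\ge1$. Hence
$$\begin{aligned}R_2&\le I(W_2;Y_2,V)-I(W_2;Y(t)|W_1)\\&=I(W_2;Y_2|V)-I(W_2;Y(t)|V,W_1)+I(W_2;V|Y(t),W_1).\end{aligned}$$
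The last term is at most $H(V|Y(t),W_1)\le C-f_Y(t)+f_\Sigma(t)$. Given $(V,W_1)$ and for $t\ge\bar N$, the channel $S\to Y(t)$ is stochastically degraded with respect to $S\to Y_2$. So $I(S;Y(t)|V,W_1,W_2)\le I(S;Y_2|V,W_2)$, and the first two terms together are at most
$$I(S;Y_2|V)-I(S;Y(t)|V,W_1)=f_S(N)-g(N)-f_\Sigma(t)+f_X(t).$$
This proves (14).

Reliability and secrecy depend only on the marginal channels. For (15), one may therefore couple the noises so that $Y(t)=Y_2+X+Z_{t-N}$. Then
$$R_2\le I(W_2;Y_2|Y(t),W_1)\le h(S+Z_N,X+Z_{t-N}|W_1)-f_Y(t)-g\big(N(t-N)/t\big),$$
where the last term is $h(Y_2|Y(t),S,X)$. Raising the first noise variance to $t_1$ cannot reduce the joint entropy. Lowering the second to $t_2$ reduces it by at most $g((t-N)/t_2)$, as in (P1). This proves (15). ∎

By (P2), $f_Y$ may be replaced by $f_\Sigma$ in (14). The bounds (3) follow from (13) with $\tau=1$, the capacity of link 2, and
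$$R_2\le I(W_2;Y_2|Y_1)\le h(Y_2-Y_1)-g(N),$$
where the two noises are independent.

### B. Proof of Theorem 1

Let $\Delta=f_\Sigma(1)-\mu f_S(N)-\lambda f_X(1)$. For $w\ge0$, put $s_1=N+\mu w$, $s_2=1-N+\lambda w$ and $s=s_1+s_2=1+w$. By (P1), $f_X(1)\le f_X(1-N)-g(1-N)$. Hence (P3) gives
$$\Delta-\lambda g(1-N)\ \ge\ f_\Sigma(s)-\mu f_S(s_1)-\lambda f_X(s_2)\ \ge\ \eta. \tag{16}$$
Combine the first bound in (12) with (14) at $t=1$, and drop the nonpositive term $(\mu-\lambda)f_X(1)$. This gives
$$\lambda R_1+\mu R_2\le\lambda g(1+P+Q)+\mu(C+m_0)-\Delta,$$
and (4) follows.

Using (13) with $\tau=T+1$ instead gives
$$\lambda R_1+\mu R_2\le\lambda g(P+\tau)+\mu(C+m_0)-\Delta+\lambda(f_\Sigma-f_X)(\tau). \tag{17}$$
Let $\phi=f_\Sigma-g$ and $1\le w\le T$. By (16) and (P2),
$$\begin{aligned}&\Delta-\lambda g(1-N)-\lambda(f_\Sigma-f_X)(\tau)\\&\quad\ge f_\Sigma(s)-\mu f_\Sigma(s_1)-\lambda f_\Sigma(s_2)\\&\quad\ge\eta-\mu[\phi(\mu w)-\phi(w)]-\lambda[\phi(\lambda w)-\phi(w)]-g(1+1/w).\end{aligned} \tag{18}$$
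The last step uses (P1) and $g(s)-\mu g(s_1)-\lambda g(s_2)\ge\eta$, which follows from concavity of $g$.

Now average (18) with $\ln w$ uniform on $[0,\ln T]$. For $\kappa\in\{\lambda,\mu\}$, the integral telescopes:
$$\begin{aligned}\mathbb E[\phi(\kappa w)-\phi(w)]&=\frac1{\ln T}\Big[\int_\kappa^1\phi(u)\frac{du}u-\int_{\kappa T}^T\phi(u)\frac{du}u\Big]\\&\le\frac{g(1/\kappa)}{g(T)}\big[\phi(1)-\phi(\tau)+g(1/\kappa)\big].\end{aligned}$$
By (13) and $f_X(\tau)\ge g(\tau)$, we have $\phi(1)-\phi(\tau)\le g(P+\tau)-R_1$. Moreover,
$$g(T)\,\mathbb E\,g(1+1/w)\le\tfrac14(\log e)^2<0.53,\qquad\mu g(1/\mu)^2<0.29,\qquad\lambda g(1/\lambda)^2\le\tfrac18.$$
These three constants sum to less than one. The left side of (18) is therefore at least $\eta-\{\eta[g(P+\tau)-R_1]+1\}/g(T)$. Substitution in (17) proves (5). ∎

### C. Proof of Theorem 2

At $\tau=1$, (13) gives $R_1\le g(1+P)-f_X(1)$. At $t=N$, (14), (P2) and (P1) give $R_2\le C+f_X(N)-g(N)\le C+f_X(1)$. Adding these proves (6).

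Let $\Delta(t)=2f_\Sigma(t)-f_S(t)-f_X(t)$, which is nonnegative and nonincreasing. Since $f_\Sigma(1)\ge f_\Sigma(N)-g(N)$, (12) and (14) give
$$R_1+R_2\le g(1+P+Q)+C-\Delta(N).$$
Put $K=\lceil\log(Q/N)\rceil$ and $t_i=2^iN$. Property (P3) with equal weights gives $2f_\Sigma(t_i)\ge f_S(t_{i-1})+f_X(t_{i-1})+1$. Thus
$$\Delta(N)\ge\Delta(t_i)\ge1-[f_S(t_i)-f_S(t_{i-1})]-[f_X(t_i)-f_X(t_{i-1})].$$
Averaging over $i=1,\dots,K$ yields $\Delta(N)\ge1-(u_S+u_X)/K$, where $u_S=f_S(t_K)-f_S(N)$ and $u_X=f_X(t_K)-f_X(N)$.

Let $d=f_\Sigma(N)-f_X(N)\ge0$. By (P2), $u_X\le f_\Sigma(t_K)-f_\Sigma(N)+d\le u_S+d$. Since $t_K\ge Q$, we have $f_S(t_K)\le g(N)+(K+1)/2$. Then (14) gives
$$u_S+d\le(K+1)/2+C-R_2.$$
Hence $u_S+u_X\le K+1-2(R_2-C)$. Together with $\Delta(N)\ge0$, this proves (7). ∎

### D. Proof of Theorem 3

Let $\beta_1=x(x-1)(1+\rho)$ and $\beta_2=x(1-\rho x)$. Both are nonnegative.

**Lemma 2.** Let $A,B\in\mathbb R^n$ have finite second moments and be conditionally independent given a finite-valued $V$. Suppose that each contains its own independent white Gaussian summand. Then
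$$\begin{aligned}&y\,h(A+B)+(x^2-1)h(A)-\beta_1h(A,B)-\beta_2[h(A|V)+h(B|V)]\\&\qquad\ge y\,g(y)-\beta_1g\big(x^2(1-\rho^2)\big)-\beta_2g\big(x^2(1-\rho)^2\big).\end{aligned} \tag{19}$$

*Proof.* With independent standard Gaussian vectors $G_0,G_1,G_2$, set
$$A_t=A+\sqrt t\,(\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_1),\qquad B_t=B+x\sqrt t\,(-\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_2).$$
The added pair has covariance $t\Gamma$ per coordinate, where $\Gamma=\begin{pmatrix}1&-\rho x\\-\rho x&x^2\end{pmatrix}$. Let $\Phi(t)$ be the left side of (19) for $A_t$, $B_t$ and the conditioning variable $(V,G_0)$.

As $t\to\infty$, each entropy differs by $o(1)$ from that of its added Gaussian part. The terms in $g(t)$ cancel because $y+x^2-1=2(\beta_1+\beta_2)$. So $\Phi(t)$ tends to the right side of (19), and it suffices to prove $\Phi'\le0$.

Let $(\xi_1,\xi_2)$ be the score of $(A_t,B_t)$, and define the $2\times2$ matrix $\mathbf J$ by $\mathbf J_{ij}=\frac1n\mathbb E\langle\xi_i,\xi_j\rangle$. Define $\mathbf J'$ in the same way from the conditional score given $(V,G_0)$. Conditional independence makes $\mathbf J'$ diagonal. The unconditional score is a conditional expectation of the conditional score, so $\mathbf J\preceq\mathbf J'$.

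Put $u=(1-\rho x,\ x^2-\rho x)^T$, $v=(1,-\rho x)^T$ and $w=(1,x)^T$. Since $u_1+u_2=y$, the score of $A_t+B_t$ is $\mathbb E[u_1\xi_1+u_2\xi_2\,|\,A_t+B_t]/y$. The score of $A_t$ is $\mathbb E[\xi_1-\rho x\xi_2\,|\,A_t]$. Hence
$$y^2\mathcal J(A_t+B_t)\le u^T\mathbf Ju,\qquad\mathcal J(A_t)\le v^T\mathbf Jv.$$
Direct expansion gives
$$uu^T+(x^2-1)vv^T=\beta_1\Gamma+\beta_2(1-\rho)ww^T.$$
De Bruijn's identity now yields
$$\begin{aligned}\frac{2\Phi'(t)}{\log e}&=y^2\mathcal J(A_t+B_t)+(x^2-1)\mathcal J(A_t)-\beta_1\operatorname{tr}(\Gamma\mathbf J)-\beta_2(1-\rho)w^T\mathbf J'w\\&\le\beta_2(1-\rho)\,w^T(\mathbf J-\mathbf J')w\le0.\qquad∎\end{aligned}$$

To prove the theorem, choose $t_1<t$ and a number $\zeta$ as follows, and put $t_2=t-t_1$.

- If $N<1$, take $t_1=N$, $t=1$ and $\zeta=0$.
- If $N\ge1$, divide $[N,Q]$ into $K$ intervals with endpoint ratio $1/\gamma$. Take the interval $[t_1,t]$ with the smallest increment $\zeta=f_S(t)-f_S(t_1)$. Then $t_1\le\gamma Q$ and $t_2/t=1-\gamma$. By (14), $f_S(N)\ge R_2-C+g(N)$, so $\zeta\le[g(2Q/N)+C-R_2]/K$.

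In both cases,
$$R_1\le p-f_Y(t)+g(\bar N)+\zeta+f_S(t_1)-f_S(N). \tag{20}$$
In the first case, this is (12). In the second, it follows from (12) and
$$f_Y(t)-f_Y(1)\le f_S(t)-f_S(1)\le g(N)+f_S(t)-f_S(N).$$

Add (20), (14) and (15) with weights $\lambda$, $\beta_2/y$ and $\beta_1/y$. The last two weights sum to $\mu$. Use $\beta_2/y=x\lambda\ge\lambda$ and $f_X(t)\le f_X(t_2)+g(t/t_2)$ to obtain
$$\begin{aligned}\lambda R_1+\mu R_2\le{}&\lambda[p+g(\bar N)+\zeta]+\mu g\Big(\frac t{t_2N}\Big)-f_Y(t)\\&+\frac{\beta_1}y\,h(S+Z_{t_1},X+Z_{t_2}|W_1)+\frac{\beta_2}y\,[C+f_S(t_1)+f_X(t_2)].\end{aligned}$$
Apply Lemma 2 to $A=S+Z_{t_1}$ and $B=X+Z_{t_2}$ for each value of $W_1$, and average. Here $h(A)\le g(Q+t_1)$, $(x^2-1)/y=\mu-\lambda\ge0$ and $C=g\big(\frac{1+\rho}{1-\rho}\big)$. Therefore
$$\lambda R_1+\mu R_2\le\lambda[p+g(\bar N/y)+\zeta]+\mu\Big[b+g\Big(\frac t{t_2N}\Big)\Big]+(\mu-\lambda)g(Q+t_1).$$
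The two choices above give (9) and (10). ∎

### E. Proof of Theorem 4

Here $X,S\in\mathbb R^k$, and entropies are normalized as before with $k$ in place of $n$. The symbol $V$ now denotes an auxiliary variable, which may be continuous.

**Lemma 3.** Let $(D,U,V,S,X)$ meet the power constraints. Suppose that $U$ is independent of $(D,V,S)$ and that $(D,S)\to(U,V)\to X$. With every information term conditioned on $D$, the rate $R_1=I(U;Y_1)$ is achievable together with the positive part of
$$\min\{C+I(S;Y_2|V),\ I(S;Y_2)\}-I(V,S;Y_1|U). \tag{21}$$
If $I(V;S)<\infty$, it is also achievable together with the positive part of
$$\min\{C+I(S;Y_2|V)-I(V;S|Y_2)-I(V,S;Y_1|U),\ \ I(S;Y_2)-I(S;Y_1|U)\}. \tag{22}$$

*Proof.* The following fact is used in both steps. If a uniform word from an i.i.d. random codebook of rate $R$ is sent through a memoryless channel with mutual information $I$, then the information per symbol between its index and the output, given the codebook, tends to $\min\{R,I\}$. The upper bound is immediate. For the lower bound, reveal a subcode of rate below $\min\{R,I\}$ that contains the word, and apply the random coding theorem and Fano's inequality.

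*Step 1: a finite-rate link.* Take $\ell$ i.i.d. copies of $D$. Conditionally on them, draw $\lfloor2^{\ell kC}\rfloor$ independent $V$-words. Let $\Omega$ consist of these copies and this codebook. A uniform index $M$ selects a word and is sent over the link. Draw $U^\ell$ i.i.d., and generate $S^\ell$ and $X^\ell$ from the given conditional laws. Averaged over $\Omega$, the $\ell$ tuples are i.i.d. Per channel use, as $\ell\to\infty$,
$$\begin{aligned}I(U^\ell;Y_1^\ell|\Omega)&\ge I(U;Y_1),\\ I(S^\ell;Y_2^\ell|\Omega)=I(M,S^\ell;Y_2^\ell|\Omega)&\to\min\{C,I(V;Y_2)\}+I(S;Y_2|V),\\ I(M,S^\ell;Y_1^\ell|U^\ell,\Omega)&\le I(V,S;Y_1|U),\\ I(M;Y_1^\ell|S^\ell,U^\ell,\Omega)&\to\min\{C,I(V;S,Y_1|U)\}-\min\{C,I(V;S)\}.\end{aligned}$$
Consider the difference $I(A;Y_2^\ell|\Omega)-I(A;Y_1^\ell|U^\ell,\Omega)$. For $A=(M,S^\ell)$, it is asymptotically at least (21). For $A=S^\ell$, the last displayed term is gained. Since
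$$\min\{C,I(V;Y_2)\}-\min\{C,I(V;S)\}\ge-I(V;S|Y_2),$$
the difference is then asymptotically at least (22). In this case, transmitter 2 draws $M$ from its conditional law given $(S^\ell,\Omega)$.

*Step 2: wiretap coding, as in [16].* Regard a block of Step 1 as one use of a memoryless channel with inputs $(U^\ell,A)$ and public state $\Omega$. Give both users i.i.d. codebooks. User 2 adds a private index of rate $I_e=I(A;Y_1^\ell|U^\ell,\Omega)$. Decoding succeeds if $R_1<I(U^\ell;Y_1^\ell|\Omega)$ and $R_2+I_e<I(A;Y_2^\ell|\Omega)$.

Give receiver 1 the transmitted $U$-word. Its information rate about $W_2$ and the private index together is at most $I_e$. By the fact above, its information rate about the private index given $W_2$ tends to $I_e$. The leakage rate therefore vanishes.

By Markov's inequality and the law of large numbers, some realization of the codebooks and states is reliable, is secure, and meets the power constraints up to $o(1)$. A vanishing fraction of idle symbols removes the excess power. ∎

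*Lattices.* By [17], for every $v>0$ there are lattices $\Lambda\subset\mathbb R^k$ with the following properties as $k\to\infty$:

- A uniform vector on the Voronoi cell has power $v$ and entropy $g(v)-o(1)$.
- For every $t<v$, the vector $Z_t$ lies in that cell with probability tending to one.

For such lattices, if $A\sim\mathcal N(0,aI)$, $D=A\bmod\Lambda$ and $t<v$, then
$$I(A;A+Z_t|D)\ge g(a/v)^+-o(1). \tag{23}$$
To prove this, fix a small $\epsilon>0$. Consider the event that $A$ is the point of $D+\Lambda$ nearest to the observation and that $\|A\|^2\ge k(a-\epsilon)$. Its probability tends to one. Now redraw $A$ given $D$, independently of the observation. A point $a'$ of the coset has conditional mass $p_A(a')/p_D(D)$, and $\mathbb E[1/p_D(D)]=\operatorname{vol}\Lambda$. The event then has probability at most
$$\operatorname{vol}\Lambda\cdot\sup_{\|a'\|^2\ge k(a-\epsilon)}p_A(a')=2^{-k[g(a/v)-O(\epsilon)-o(1)]}.$$
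Data processing for relative entropy, followed by $\epsilon\downarrow0$, gives (23). Terms that vanish as $k\to\infty$ are omitted below.

*Parts (i) and (ii).* Take $v=P$ and $D$ constant. Let $S=S_0+S'$ have independent white Gaussian parts of powers $Q-q$ and $q$, with $q=0$ in part (i). Let $X$ be independent of these and uniform on the Voronoi cell. Put
$$V=S_0\bmod\Lambda,\qquad U=(X+S_0)\bmod\Lambda.$$
Then $U$ is uniform and independent of $(S_0,S')$, and $X$ is a function of $(U,V)$. Since $Y_1\equiv U+S'+Z_1\pmod\Lambda$, we have $I(U;Y_1)\ge g(P/(1+q))$.

At receiver 2, $I(S;Y_2)=g(1+Q/N)$. By (23) and a Gaussian calculation,
$$I(S;Y_2|V)\ge g\Big(\frac{Q-q}P\Big)^++g\Big(1+\frac qN\Big),\qquad I(V;S|Y_2)\le I(S_0;S|Y_2)\le g\Big(1+\frac Nq\Big),$$
the latter for $q>0$. The pair $(Y_1,U)$ is a function of $(X+S_0,\ S'+Z_1)$, so
$$I(V,S;Y_1|U)\le g\Big(1+\frac{Q-q}P\Big)+g(1+q).$$
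Also $h(X+S_0,S'+Z_1|S)\ge h(X)+h(S'+Z_1|S)=g(P)+g(1+q-q^2/Q)$, which gives
$$I(S;Y_1|U)\le g(1+Q/P)-g(1-q/Q).$$
Finally, $g(Q/N)-g(1+Q/P)=m_2-\delta(Q)$. Substitution in (21) proves (i), and substitution in (22) proves (ii).

*Part (iii).* Put $u=x^2(1-\rho)Q$ and take $N<v<u$. Let $J$ be the sum of a uniform Voronoi vector and an independent white Gaussian vector of power $u-v$. Then $J\bmod\Lambda$ is uniform, and $h(J)\ge g(u)$ by the entropy power inequality. Let $V,S',X_0$ be independent white Gaussian vectors, independent of $J$, with powers $1$, $(1-\rho)Q$ and $P-x^2Q$. Set
$$S=\sqrt{\rho Q}\,V+S',\qquad X'=-x\sqrt{\rho Q}\,V+J,\qquad X=X_0+X',$$
$$D=S\bmod\Lambda,\qquad U=(X_0,\ X'\bmod\Lambda).$$
The hypotheses of Lemma 3 hold, and $X'+S$ has power $Qy$.

The linear estimation bound gives $I(X_0;Y_1|D)\ge g\big(1+\frac{P-x^2Q}{1+Qy}\big)$. Since $Y_1-X_0-D\equiv X'+Z_1\pmod\Lambda$, the second component of $U$ adds at least $g(v)^+$ to $R_1$.

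By (23), $I(S;Y_2|D)\ge g(Q/v)$ and $I(S;Y_2|V,D)\ge g((1-\rho)Q/v)$. Since $D$ is a function of $S$,
$$I(V;S|Y_2,D)\le I(V;S|Y_2)\le g\Big(1+\frac N{(1-\rho)Q}\Big).$$
Given $D$, the pair $(Y_1,U)$ is a function of $X'+S$ and the independent vectors $X_0,Z_1$. Thus
$$I(V,S;Y_1|U,D)\le h(X'+S)-h(J)\le g(Qy/u),$$
$$I(S;Y_1|U,D)\le h(X'+S)-h(X'|S)\le-b.$$
The last step uses the entropy power inequality: given $S$, the vector $V$ is Gaussian with variance $1-\rho$, so $h(X'|S)\ge g(x^2Q(1-\rho^2))$. Substitute in (22), use $C\ge g\big(\frac{1+\rho}{1-\rho}\big)$, and let $v\downarrow N$. ∎

### F. Proofs of Theorem 5 and Corollary 1

By passing to subsequences, it suffices to treat bounded $C$ and $C\to\infty$. All $o(1)$ terms below are uniform in the rate pairs and weights considered.

For $\rho=\rho_c$, $x\ge1$ and $\rho x\le1$, define the point
$$\mathsf F_x(c)=(m_1-L-g(y),\ m_2+b).$$
Put $z=4^b=(1-\rho^2)/[(1/x-\rho)^2+1-\rho^2]$. As $x$ increases over its range, $z$ increases continuously from $1/(1+4^{-c})$ toward $1$. For $c=C$, solving for $1/x$ gives
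$$\frac{x\sqrt{1-\rho^2}}y=\frac{z\rho}{\sqrt{1-\rho^2}}+\sqrt{z(1-z)}=2^{C-1-\pi_2}.$$
Thus the curve $\mathsf F_x(C)$ satisfies
$$R_1+R_2=m_1+m_0+C-1-\pi_2, \tag{24}$$
and $\pi_2=0$ at and below the value of $R_2$ corresponding to $x=1$.

*Converse.* Take a pair in $\mathcal C$. Lowering both coordinates by $\epsilon$ changes $\theta$ by at most $\epsilon/L$. A suitable $\epsilon\to0$ therefore absorbs all the $o(1)$ terms in the outer bounds used below. Write $(R_1,R_2)$ for the lowered pair. By (3), $R_1\le m_1$ and $R_2<m_2$.

In regime (a) use (4), and in regime (b) use (5) with $T=P/m_1$. Both give
$$\lambda R_1+\mu R_2\le\lambda m_1+\mu(C+m_0)-\theta\eta\qquad(\tfrac12\le\lambda<1).$$
If $r\ge\frac12$, take $\lambda=\frac12$. Otherwise take $\mu=r$. Since $\theta\le1$ and $\eta\le\lambda$, the latter choice yields
$$R_1\le m_1+g(1-r)+1-\theta. \tag{25}$$
In both cases, the result is $R_1+R_2\le m_1+m_0+C-\theta-\pi_1$. In regimes (c) and (d), (7) and (6) respectively give $R_1+R_2\le m_1+C-\theta$.

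It remains to account for $\pi_2$ in regimes (a) and (c). If $C\to\infty$, then $\pi_2\le-\log(1-4^{-C})\to0$, and a further $o(1)$ reduction of $R_1$ suffices.

Suppose that $C$ is bounded and $\pi_2>0$. Then $R_2\ge m_2-\frac12$, and eventually $\pi_1=0$. Choose $x$ so that $\mathsf F_x(C)$ has second coordinate $R_2$. Since $R_2<m_2$, the weight $\lambda$ of Theorem 3 is positive. Bound (9), or bound (10) with $K=\lfloor\sqrt L\rfloor$, gives
$$\lambda R_1+\mu R_2\le\lambda(m_1-L-g(y))+\mu(m_2+b).$$
Hence $R_1\le m_1-L-g(y)$. By (24) and $\theta\le1$, the pair lies in $\mathcal R$.

*Achievability.* Theorem 4 achieves the following points to within $o(1)$ with link rate $c$.

1. If $N\ge1$, part (i) gives $\mathsf E(c)=(m_1,\min\{c,m_2\})$. Put $c^*=L$ and $\theta_E=0$.
2. If $N\to0$, part (ii) with $q=r/(1-r)$ gives
$$\mathsf E_r(c)=\big(m_1+g(1-r),\ \min\{c+m_0+g(r),m_2\}\big),\qquad0<r\le\tfrac12.$$
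Put $\mathsf E=\mathsf E_{1/2}$, $c^*=L+\frac12$ and $\theta_E=1$.
3. If $Q/P\to\infty$, part (iii) with $\rho=0$ and $x^2=P/Q$ gives $\mathsf F=(m_1-L,m_2)$, with link rate $c_0=0$. Put $\theta_F=0$.
4. If $Q/P\to0$ and $c\le\sqrt L$, part (iii) gives $\mathsf F_x(c)$. Put $c_0=\min\{C,\sqrt L\}$, $\mathsf F=\mathsf F_1(c_0)$ and $\theta_F=1$.

To check item 4, note that $(1-\rho)Q/\bar N\ge4^{L-c}\to\infty$ and $y\ge2(1-\rho)$. This settles $x\le(P/Q)^{1/4}$. If a larger $x$ is admissible, the point at $(P/Q)^{1/4}$ has a larger first coordinate and has $b=o(1)$, so it can be used instead.

Now take $(R_1,R_2)\in\mathcal R$. Suppose first that $R_2$ is at most the second coordinate of $\mathsf E(C)$, which always holds if $C\ge c^*$. For $N\ge1$, the pair is dominated by $\mathsf E(C)$. For $N\to0$, we have $r\le\frac12$, and (11) implies (25). This gives $R_1\le m_1+g(1-r)+o(1)$, so $\mathsf E_r(C)$ suffices.

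Otherwise $c_0\le C<c^*$. Time-share $\mathsf F$ and $\mathsf E(c^*)$ so that the average link rate is $C$, and call the result $\bar{\mathsf F}$. Every point on the segment from $\mathsf E(C)$ to $\bar{\mathsf F}$ is achievable to within $o(1)$. If such a point $(\hat R_1,\hat R_2)$ uses $\mathsf F$ for a total fraction $\psi$ of the time, then
$$\hat R_1+\hat R_2=m_1+m_0+C-[\psi\theta_F+(1-\psi)\theta_E],$$
$$\hat R_1=m_1-\psi L+O(\sqrt L),\qquad\hat R_2=C+m_0+\psi L+O(\sqrt L).$$
In regimes (a)–(d), the bracket equals $1$, $1-\psi$, $\psi$ and $0$, respectively. Since $L=m_1$ in (b) and $L=m_2$ in (c), it equals $\theta(\hat R_1,\hat R_2)+o(1)$ in every regime. If $R_2$ is in the range of the segment, choose $\hat R_2=R_2$. Then (11) and $\Pi\ge0$ give $R_1\le\hat R_1+o(1)$.

Finally, suppose that $R_2$ exceeds the second coordinate of $\bar{\mathsf F}$. If $Q/P\to\infty$ or $C\to\infty$, that coordinate is $m_2-o(1)$, and (11) shows that $\bar{\mathsf F}$ suffices. In the remaining case, eventually $c_0=C$ and $\bar{\mathsf F}=\mathsf F_1(C)$, and $\theta=1-o(1)$. By (24), the point $\mathsf F_x(C)$ with second coordinate $R_2$ suffices. This proves Theorem 5.

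For the corollary, $0<\alpha<1$ falls in regime (a) and $1<\alpha<2$ in regime (d). In regime (a), $R_2\le m_2$ means $r\le4^{-C}\mathrm{INR}$, and $\pi_1$ is nonincreasing in $r$. Hence (11) bounds the sum rate by the stated value. The point $\mathsf E_r(C)$ with $r=\min\{\frac12,4^{-C}\mathrm{INR}\}$ attains it. ∎

## References

[1] P. Mohapatra, C. R. Murthy, and J. Lee, "Outer bounds on the secrecy capacity region of the 2-user Z interference channel with unidirectional transmitter cooperation," arXiv:1604.02468.

[2] P. Mohapatra, C. R. Murthy, and J. Lee, "On the secrecy capacity region of the two-user symmetric Z interference channel with unidirectional transmitter cooperation," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 3, pp. 572–587, 2017. See also arXiv:1604.02442.

[3] H. Bagheri, A. S. Motahari, and A. K. Khandani, "The approximate capacity region of the Gaussian Z-interference channel with conferencing encoders," arXiv:1005.1635.

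[4] Z. Li, R. D. Yates, and W. Trappe, "Secrecy capacity region of a class of one-sided interference channel," in *Proc. IEEE ISIT*, 2008.

[5] R. Bustin, M. Vaezi, R. F. Schaefer, and H. V. Poor, "On the secrecy capacity of the Z-interference channel," in *Proc. Int. Zurich Seminar*, 2016.

[6] X. He and A. Yener, "The Gaussian many-to-1 interference channel with confidential messages," arXiv:1005.0624.

[7] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" arXiv:2011.12947.

[8] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959; N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[9] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. Math.*, vol. 180, 2014.

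[10] O. Johnson, "A conditional entropy power inequality for dependent variables," arXiv:math/0111021; M. Madiman, J. Melbourne, and C. Roberto, "A quantitative entropy power inequality for dependent random vectors," arXiv:2512.19002.

[11] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] A. Campello, D. Dadush, and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975; P. Cuff, "Distributed channel synthesis," *ibid.*, vol. 59, 2013.

[14] E. Sula and M. Gastpar, "On Wyner's common information in the Gaussian case," arXiv:1912.07083.

[15] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

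[16] R. Liu, I. Marić, P. Spasojević, and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] U. Erez, S. Litsyn, and R. Zamir, "Lattices which are good for (almost) everything," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
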